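\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}\medskip}
\newcommand{\Pools}{\mathcal{P}}
\allowdisplaybreaks[1]

\begin{document}

\title{Which networks of suppliers and retailers guarantee a stable allocation of the surplus?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guardiola, Meca and Puerto introduced a cooperative game among noncompeting retailers and capacitated suppliers with decreasing unit costs, and stated that its core is nonempty. In their model any cooperating suppliers can merge their production. We divide the suppliers into pools, allow joint production only inside a pool, and determine exactly which networks of contracts between retailers and pools guarantee a nonempty core. Under the original assumptions on prices and costs, the condition is that the pools on any cycle serve only two retailers in all. If total costs are concave, it is that every cycle has length four. If revenues are concave as well, it is that every longer cycle has an even number of retailers, each linked to just two pools. In each of these cases the nucleolus is stable, and it pays a supplier a positive amount if and only if the marginal contribution of that supplier is positive. The original model has one pool and always meets the first condition. For that model we show that the altruistic and supplier compensation allocations can lie outside the core, and we characterize the sets of contracts that guarantee total balancedness.

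\bigskip\noindent\textbf{Key words:} distribution chains, quantity discounts, contract networks, core, nucleolus

\noindent\textbf{AMS Subject classification:} 91A12, 90B06
\end{abstract}

\section{Introduction}

When unit costs fall with volume, retailers gain by ordering together, and they gain again by bringing their suppliers into the agreement. The agreement can last only if its profit is divided so that no group of firms does better alone. With several sources of supply this is delicate, because different groups may need the same retailer to reach a discount at different sources.

The case of one source is well understood. Mas-Colell (1980) and Moulin (1987) constructed core allocations for a single product made under increasing returns. Chen (2009) studied the core of inventory centralization games with a quantity discount, and Garc\'{\i}a-Mart\'{\i}nez et al.\ (2022) compared allocation rules for joint purchasing under a general discount. With several sources the core may be empty. For facility location games, Goemans and Skutella (2004) showed that it is nonempty exactly when a linear relaxation has no integrality gap, and Ba\"{\i}ou and Barahona (2009) characterized the graphs with an integral facility location relaxation by the absence of certain odd cycles. More recently, Du et al.\ (2026) gave a relaxation criterion for the core of a broad class of nonlinear optimization games.

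Guardiola et al.\ (2007) treated the supplier of a distribution chain as a player. The closest work to ours is Guardiola et al.\ (2023), who allow several suppliers with bounded contracts and call the resulting games multi-retailer-supplier games (MRS-games). Their Theorem 4.5 states that these games are balanced. They also propose the Supplier Compensation allocation (SC-allocation), which is meant to reward the suppliers without leaving the core. Bekolli et al.\ (2023) pursue the same goal in a chain with a single farmer. MRS-games rest on a strong assumption: any cooperating suppliers can produce their whole output in one batch with the best of their technologies. The grand coalition therefore has, in effect, one source.

In this paper we drop that assumption. The suppliers are partitioned into \emph{pools}, and only suppliers in the same pool can produce jointly. One pool gives the MRS-games, and singleton pools describe suppliers who cannot merge production at all. The \emph{network} of the chain is the bipartite graph that joins a retailer to every pool with which it has a contract. Our main result, Theorem \ref{th:main}, says that a network gives a balanced game for all prices, costs and contract sizes in a given class if and only if it satisfies the condition in Table \ref{tab}.

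\begin{table}[!h]
\begin{center}
\begin{tabular}{|p{4.3cm}|c|p{6.8cm}|}
\hline
Class of situations & Name & Condition on the network\\
\hline\hline
All & (N1) & The pools on any cycle have only two neighbours in all.\\ \hline
Concave revenues & (N1) & As above.\\ \hline
Concave costs & (N2) & Every cycle has length four.\\ \hline
Concave costs and concave revenues & (N3) & Every cycle of length greater than four has an even number of retailers, each of degree two in the network.\\ \hline
\end{tabular}
\caption{The networks that guarantee a nonempty core.\label{tab}}
\end{center}
\end{table}

Thus, unlike in facility location, excluding odd cycles is not enough, even when costs and revenues are concave. On the other hand, two pools with concave costs always give a balanced game, for any number of retailers and without concavity of the revenues.

In summary, we improve on Guardiola et al.\ (2023) in three respects.
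\begin{itemize}
\item We extend balancedness from one pool, where the network is a star, to the largest possible family of networks for each class in Table \ref{tab}.
\item For these networks and classes, and hence for every MRS-game, one core allocation pays a positive amount to all suppliers with a positive marginal contribution. No core allocation pays any other supplier.
\item For MRS-games in each class we determine the sets of contracts that guarantee total balancedness.
\end{itemize}

Our proofs do not use Theorem 4.5 of Guardiola et al.\ (2023). Example \ref{ex:altruistic} shows that the allocation on which its proof rests need not be in the core, and that the same is true of the SC-allocation. The statement of that theorem is correct. It can also be obtained from the classical arguments for increasing returns cited above, and we claim no novelty for balancedness with one pool.

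Section 2 collects the tools we need and Section 3 presents the model. Section 4 proves the basic inequality, by rearranging the orders of overlapping coalitions into orders of the grand coalition. Section 5 derives the stable allocations. Section 6 shows that the network conditions are necessary, Section 7 treats the subgames of MRS-games, and Section 8 concludes.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$ and $x(A)=\sum_{i\in A}x_i$. A TU-game on a finite set $I$ assigns a number $v(A)$ to each $A\subseteq I$, with $v(\emptyset)=0$. Its \emph{core} is the set of $x\in\mathbb{R}^I$ with $x(I)=v(I)$ and $x(A)\geq v(A)$ for all $A$. The game is \emph{balanced} if the core is nonempty, and \emph{totally balanced} if its restriction to every nonempty set of players is balanced.

For a finite nonempty set $N$, let $\mathcal{B}$ be the set of weights $\delta_R\geq0$, $\emptyset\neq R\subseteq N$, with $\sum_{R\ni i}\delta_R=1$ for all $i\in N$. It is a polytope with rational vertices. Linear programming duality, as in Bondareva (1963) and Shapley (1967), gives for any numbers $u(R)$
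\begin{equation}\label{eq:dual}
\min\{x(N): x(R)\geq u(R)\text{ for all }R\neq\emptyset\}=\max_{\delta\in\mathcal{B}}\sum_R\delta_Ru(R).
\end{equation}

The \emph{nucleolus} is the efficient and individually rational allocation that lexicographically minimizes the excesses $v(A)-x(A)$, listed in nonincreasing order. In a balanced game it exists, is unique and belongs to the core (Schmeidler, 1969).

From graph theory we use the following facts (see Diestel, 2017). The \emph{blocks} of a graph are its maximal 2-connected subgraphs, its bridges and its isolated vertices. Every edge and every cycle lies in exactly one block. The blocks can be listed so that each shares at most one vertex with the union of the earlier ones. If $K$ is a subgraph with at least two vertices of a 2-connected graph, every vertex outside $K$ lies on a path that has two distinct ends in $K$ and no other vertex in $K$. We call a cycle \emph{long} if its length is greater than four.

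\section{Distribution chains with several production pools}

Let $N$ be a set of $n\geq1$ retailers and $M$ a set of $m\geq1$ suppliers. The first three items below are the data of Guardiola et al.\ (2023).

\begin{itemize}
\item Supplier $j$ has a unit cost $c_j$ and a unit wholesale price $w_j$. Both are positive, continuous and nonincreasing on $[0,\infty)$, with $w_j>c_j$. The totals $xc_j(x)$ and $xw_j(x)$ are nondecreasing.
\item Retailer $i$ has a continuous nonincreasing selling price $p_i$, with $p_i(0)>w_j(0)$ for all $j$ and $p_i(q_i^*)=0$ for some $q_i^*>0$. Its revenue is $r_i(x)=xp_i(x)$.
\item Retailer $i$ may order at most $\overline{q}_{ij}\geq0$ units from supplier $j$. The set of \emph{contracts} is $E=\{(i,j):\overline{q}_{ij}>0\}$.
\item $\Pools$ is a partition of $M$ into nonempty pools.
\end{itemize}

We call these data a \emph{situation}. It has \emph{concave costs} if all the totals $xc_j(x)$ and $xw_j(x)$ are concave, and \emph{concave revenues} if each $r_i$ is concave on $[0,q_i^*]$. In all our counterexamples $c_j$ and $w_j$ are strictly decreasing, so the results are the same if this is required.

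A set used as a subscript indicates a sum: $q_{iU}=\sum_{j\in U}q_{ij}$, $q_{R,U}=\sum_{i\in R}q_{iU}$, and likewise for $\overline{q}$. For $\emptyset\neq U\subseteq M$ put $c_U=\min_{j\in U}c_j$ and $C_U(x)=xc_U(x)$, and let $C_\emptyset(0)=0$.

\begin{definition}
The game of a situation has player set $N\cup M$. The value of the coalition formed by $R\subseteq N$ and $S\subseteq M$ is
\begin{equation}\label{eq:game}
v(R,S)=\max_q\Big\{\sum_{i\in R}r_i(q_{iM})-\sum_{P\in\Pools}C_{S\cap P}(q_{R,S\cap P})-\sum_{j\in M\setminus S}w_j(q_{Rj})q_{Rj}\Big\},
\end{equation}
where $0\leq q_{ij}\leq\overline{q}_{ij}$ and $q_{iM}\leq q_i^*$ for all $i\in R$ and $j\in M$. The marginal contribution of supplier $j$ is $\Delta_j=v(N,M)-v(N,M\setminus\{j\})$.
\end{definition}

The maximum exists by compactness. For $\Pools=\{M\}$ this is the MRS-game.

\begin{lemma}\label{lem:mono}
In every situation:
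\begin{description}
\item[(i)] If $j\notin S$, then $v(R,S)\leq v(R,S\cup\{j\})$. The inequality is strict if some optimal order of $(R,S)$ has $q_{Rj}>0$.
\item[(ii)] Every core allocation $z$ is nonnegative and has $z_j\leq\Delta_j$ for all $j\in M$.
\end{description}
\end{lemma}

\begin{proof}
(i) Fix an optimal order of $(R,S)$. Let $P$ be the pool of $j$, and put $U=S\cap P$, $a=q_{R,U}$ and $b=q_{Rj}$. Unit costs are nonincreasing, so
\[
C_{U\cup\{j\}}(a+b)\leq C_U(a)+bc_j(b)\leq C_U(a)+bw_j(b),
\]
and the last inequality is strict if $b>0$. No other term of (\ref{eq:game}) changes when $j$ joins $S$.

(ii) The zero order gives $v\geq0$, so $z\geq0$. The upper bound is the core constraint of $(N,M\setminus\{j\})$.
\end{proof}

The \emph{network} $H(E,\Pools)$ is the bipartite graph on $N\cup\Pools$ with an edge $iP$ whenever $(i,j)\in E$ for some $j\in P$. The conditions of Table \ref{tab} satisfy (N1) $\Rightarrow$ (N2) $\Rightarrow$ (N3), and each passes to subgraphs.

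\begin{definition}
A situation is regular if its network satisfies (N1), or it has concave costs and its network satisfies (N2), or it has concave costs and concave revenues and its network satisfies (N3).
\end{definition}

Every situation whose network is a forest is regular. This includes every situation with one pool.

\section{Cooperation in regular situations}

To apply (\ref{eq:dual}) we must bound the total value of a family of coalitions in which every retailer appears $k$ times. We shall redistribute their optimal orders over $k$ \emph{rounds}, each of which is an order of the grand coalition. The difficulty is to preserve the discounts of all the pools at once. Three combinatorial lemmas deal with this.

The first lemma handles two pools. Its inductive step is the shadow line construction of Viennot (1977), applied to the outermost line.

\begin{lemma}\label{lem:two}
Let $\preceq_1$ and $\preceq_2$ be linear orders on a finite set $T$ with $|T|\geq k$. There are bijections $\tau_1$ and $\tau_2$ from $[k]$ onto the first $k$ elements of $\preceq_1$ and of $\preceq_2$, respectively, with the following property. For every $A\subseteq T$ with $|A|=k$ there is a bijection $\tau:[k]\to A$ such that $\tau_1(s)\preceq_1\tau(s)$ and $\tau_2(s)\preceq_2\tau(s)$ for all $s$.
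\end{lemma}

\begin{proof}
Call $X\subseteq[e]^2$ a \emph{diagram of size $e$} if each number in $[e]$ occurs exactly once in each coordinate. The pairs of ranks of the elements of $T$ form a diagram. Order points componentwise. It suffices to show that for every diagram $X$ of size $e\geq k$ there is a diagram $Y$ of size $k$ such that each $k$-subset $A$ of $X$ has a bijection $\varphi:A\to Y$ with $\varphi(z)\leq z$ for all $z$. The coordinates of the $s$-th point of $Y$ then give the ranks of $\tau_1(s)$ and $\tau_2(s)$.

If $e=k$, take $Y=X$. If $e>k$, list the maximal points of $X$ as $z_l=(a_l,b_l)$, $l=0,\dots,d$, where
\[
a_0<\dots<a_d=e,\qquad e=b_0>\dots>b_d.
\]
Replace them by the $d$ points $z'_l=(a_{l-1},b_l)$, $l=1,\dots,d$. The result is a diagram $X'$ of size $e-1$, and $z'_l\leq z_{l-1}$ and $z'_l\leq z_l$.

Take any $z\in X$ and choose $l^*$ with $z\leq z_{l^*}$. Send $z_l$ to $z'_{l+1}$ if $l<l^*$, and to $z'_l$ if $l>l^*$. Send $z_{l^*}$ to $z$ if these two points differ, and fix the remaining points of $X\setminus\{z\}$. This is a bijection from $X\setminus\{z\}$ onto $X'$ that increases no coordinate. Every $k$-subset of $X$ omits some $z$, so it is mapped in this way onto a $k$-subset of $X'$. Since $X'$ does not depend on $z$, induction on $e$ completes the proof.
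\end{proof}

\begin{lemma}\label{lem:block}
In a 2-connected bipartite graph with at least three vertices on each side, every vertex lies on a long cycle.
\end{lemma}

\begin{proof}
Suppose that a vertex $a$ lies on no long cycle. Then it lies on a cycle of length four. Choose a complete bipartite subgraph $K=K_{2,t}$ containing $a$, with $t\geq2$ as large as possible. Some vertex is outside $K$. Hence there is a path $L$ of length at least two with distinct ends $b,b'\in K$ and no other vertex in $K$.

If $b$ and $b'$ are on different sides, $L$ has length at least three, and $K$ has a $b$--$b'$ path of length three containing $a$. If they are on a side of $K$ with at least three vertices, $K$ has a $b$--$b'$ path of length four containing $a$. If $\{b,b'\}$ is a whole side of $K$, then $L$ has length at least four by the choice of $t$, and $K$ has a $b$--$b'$ path of length two containing $a$. In each case the two paths form a long cycle through $a$, a contradiction.
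\end{proof}

Let $N^\circ$ be the set of retailers that lie on a long cycle of the network. It is empty under (N2), and hence under (N1). The next lemma builds the rounds on small pieces of the network and glues the pieces together, in the way consistent marginals are glued along an acyclic structure (Vorob'ev, 1962).

\begin{lemma}\label{lem:rounds}
Let $T$ be a finite set. Suppose that each retailer $i$ has a subset $T_i\subseteq T$ of size $k$ and each pool $P$ has a linear order $\preceq_P$ on $T$. Let $T_P$ be the set of the first $k$ elements of $\preceq_P$.
\begin{description}
\item[(i)] Under (N1) there are bijections $\tau_i:[k]\to T_i$ and injections $\tau_P:[k]\to T$ such that, for every edge $iP$ and every $s\in[k]$,
\begin{align}
&\tau_P(s)\preceq_P\tau_i(s),\tag{S1}\\
&\tau_P(s)\in T_i\ \Longrightarrow\ \tau_i(s)=\tau_P(s).\tag{S2}
\end{align}
\item[(ii)] Under (N3) there are bijections $\tau_i:[k]\to T_i$, for $i\notin N^\circ$, and bijections $\tau_P:[k]\to T_P$ such that (S1) holds on every edge $iP$ with $i\notin N^\circ$, and the two neighbours $P,P'$ of each $i\in N^\circ$ satisfy, for all $s,s'\in[k]$,
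\begin{equation}
\tau_P(s)\prec_P\tau_P(s')\iff\tau_{P'}(s')\prec_{P'}\tau_{P'}(s).\tag{S3}
\end{equation}
\end{description}
\end{lemma}

\begin{proof}
Both parts use a construction for two retailers $i,i'$, possibly equal. Choose $\tau_i$ and $\tau_{i'}$ so that each element of $T_i\cap T_{i'}$ is taken by both in the same round. The $k$ sets $\{\tau_i(s),\tau_{i'}(s)\}$ are then pairwise disjoint. For a pool $P$, let $\sigma_P(s)$ be the $\preceq_P$-first element of the $s$-th set. The map $\sigma_P$ is injective, and in the role of $\tau_P$ it satisfies (S1) and (S2) for both retailers.

(i) Group the pools into classes with equal sets of neighbours. We first define the maps for one class and its neighbours. If there are no neighbours, any injections will do. If there are one or two, use the construction above with $\tau_P=\sigma_P$. If there are at least three, (N1) forces the class to be a single pool $P$. Let $\tau_P$ enumerate $T_P$. For each neighbour $i$, put $\tau_i(s)=\tau_P(s)$ when $\tau_P(s)\in T_i$, and distribute $T_i\setminus T_P$ over the other rounds. These elements come after all of $T_P$, so (S1) and (S2) hold.

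By (N1), all the pools on a cycle belong to one class. Keeping one pool from each class therefore leaves a forest. So the classes can be listed in such a way that each has at most one neighbour in common with the earlier classes taken together. At such a retailer $i$, the old and the new map are both bijections onto $T_i$. We make them agree by applying one permutation of the rounds to all the new maps, which preserves (S1) and (S2). Isolated retailers receive arbitrary bijections.

(ii) We define the maps on one block. An isolated vertex receives an arbitrary bijection.

Suppose that the block has at least three vertices on each side. By Lemma \ref{lem:block} all its retailers are in $N^\circ$. They have degree two, so they lie in no other block. View each of them as an edge between its two pools. By (N3) the resulting multigraph has no odd cycle, so it has a proper 2-colouring. Let $\tau_P$ enumerate $T_P$ in increasing order for one colour and in decreasing order for the other. This gives (S3).

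Every long cycle lies in a block of this kind, so the other blocks contain no retailer of $N^\circ$. If such a block has at most two retailers, use the construction above. When $\sigma_P(s)$ is the $l$-th of the values of $\sigma_P$ in the order $\preceq_P$, let $\tau_P(s)$ be the $l$-th element of $T_P$. Then $\tau_P(s)\preceq_P\sigma_P(s)$, and (S1) holds. Otherwise the block has exactly two pools. Apply Lemma \ref{lem:two} to their orders, with $A=T_i$ for each retailer $i$ of the block.

In every block, the map at a vertex has the prescribed image $T_i$ or $T_P$. The blocks can therefore be joined one at a time by permuting rounds, as in (i). This preserves (S1) and (S3).
\end{proof}

Fix a supplier $j$. A \emph{$k$-cover} is a finite family of coalitions $(R_t,S_t)_{t\in T}$, repetitions allowed, such that each $S_t$ is $M$ or $M\setminus\{j\}$ and each set $T_i=\{t:i\in R_t\}$, $i\in N$, has $k$ elements. We call $t$ \emph{marked} if $S_t=M$.

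\begin{proposition}\label{prop:cover}
In a regular situation, every $k$-cover satisfies
\begin{equation}\label{eq:cover}
\sum_{t\in T}v(R_t,S_t)\leq k\,v(N,M).
\end{equation}
The inequality is strict if $\Delta_j>0$ and fewer than $k$ indices are marked.
\end{proposition}

\begin{proof}
Choose an optimal order $q^t$ for each coalition, extended by zero outside $R_t$. We may assume that no unmarked coalition orders from $j$. Indeed, this assumption holds when all indices are marked. If it fails, marking all indices strictly increases the left side of (\ref{eq:cover}) by Lemma \ref{lem:mono}, so both assertions follow from the fully marked case.

\emph{Step 1: affine bounds on the costs.} Put $Q^t_P=\sum_{i}q^t_{iP}$ and $D^t_P=C_{S_t\cap P}$. If $S_t\cap P=\emptyset$, then $P=\{j\}$ and $Q^t_P=0$, and we put $D^t_P=C_P$ instead. In all cases $D^t_P\geq C_P$. We choose numbers $\lambda^t_P$ and $F^t_P\geq0$ such that
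\begin{equation}\label{eq:line}
D^t_P(x)\leq F^t_P+\lambda^t_Px,\qquad\text{with equality at }x=Q^t_P.
\end{equation}
If (N1) holds, let $F^t_P=0$ and let $\lambda^t_P$ be the unit cost of $D^t_P$ at $Q^t_P$. Then (\ref{eq:line}) holds for all $x\geq Q^t_P$. If (N1) fails, the costs are concave, and $D^t_P$ is concave as a minimum of concave functions. Take a supporting line at $Q^t_P$, whose slope is the unit cost at zero when $Q^t_P=0$. Then (\ref{eq:line}) holds for all $x\geq0$, and $F^t_P\geq D^t_P(0)=0$. In both cases
\begin{equation}\label{eq:value}
v(R_t,S_t)=\sum_{i\in R_t}r_i(q^t_{iM})-\sum_{P\in\Pools}\big(F^t_P+\lambda^t_PQ^t_P\big).
\end{equation}
Let $\preceq_P$ order $T$ by increasing $\lambda^t_P$, with marked indices first among ties. Thus
\begin{equation}\label{eq:tie}
t\text{ unmarked},\ t'\text{ marked},\ t\prec_Pt'\quad\Longrightarrow\quad\lambda^t_P<\lambda^{t'}_P.
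\end{equation}

\emph{Step 2: the orders of the grand coalition.} Take the maps of Lemma \ref{lem:rounds}, from part (i) if (N1) holds and from part (ii) otherwise. In round $s$, a retailer $i\notin N^\circ$ orders $q_{iP}(s)=q^{\tau_i(s)}_{iP}$ from each pool $P$. A retailer $i\in N^\circ$ orders only from its two neighbours. If $P$ is one of them and $\tau_P(s)$ is the $l$-th element of $\preceq_P$, then $q_{iP}(s)$ is the $l$-th largest of the numbers $q^t_{iP}$, $t\in T_i$. Clearly $0\leq q_{iP}(s)\leq\overline{q}_{iP}$. Write $q_{iM}(s)=\sum_Pq_{iP}(s)$. We claim the following for every retailer $i$ and every pool $P$.
\begin{description}
\item[(P1)] $q_{iM}(s)\leq q_i^*$ for all $s$, and $\sum_sr_i(q_{iM}(s))\geq\sum_{t\in T_i}r_i(q^t_{iM})$.
\item[(P2)] $\sum_s\lambda_P^{\tau_P(s)}q_{iP}(s)\leq\sum_{t\in T}\lambda^t_Pq^t_{iP}$.
\item[(P3)] If $j\in P$, equality holds in (P2) and $\tau_P(s)$ is unmarked, then $q_{iP}(s)\leq\overline{q}_{i,P\setminus\{j\}}$.
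\end{description}
Claims (P2) and (P3) are trivial when $iP$ is not an edge, so suppose that it is.

Let $i\notin N^\circ$. Then (P1) is immediate, and (P2) holds term by term by (S1). If $q_{iP}(s)>\overline{q}_{i,P\setminus\{j\}}$, then $\tau_i(s)$ is marked. If also $\tau_P(s)$ is unmarked, (\ref{eq:tie}) makes the comparison in round $s$ strict. This proves (P3).

Let $i\in N^\circ$, with neighbours $P$ and $P'$. Since (N2) fails, the revenues are concave. By (S3), the pairs $(q_{iP}(s),q_{iP'}(s))$ arise from the pairs $(q^t_{iP},q^t_{iP'})$, $t\in T_i$, by sorting the two coordinates in opposite directions. This can be done by finitely many exchanges, each replacing two pairs $(a,b),(a',b')$ with $a<a'$ and $b<b'$ by $(a,b'),(a',b)$. The two new sums lie between the two old sums and have the same total. So they stay in $[0,q_i^*]$, and the total revenue does not fall. This proves (P1).

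By the rearrangement inequality, the left side of (P2) is the minimum of $\sum_{t\in T}\lambda^t_Pq^{\pi(t)}_{iP}$ over all permutations $\pi$ of $T$. This proves (P2). If equality holds, no transposition lowers the right side, so $\lambda^t_P<\lambda^{t'}_P$ implies $q^t_{iP}\geq q^{t'}_{iP}$. Now let $t=\tau_P(s)$ be unmarked and $l$-th in $\preceq_P$, and put $b=\overline{q}_{i,P\setminus\{j\}}$. Every unmarked $t'$ has $q^{t'}_{iP}\leq b$. By (\ref{eq:tie}), every marked $t'$ after $t$ has $q^{t'}_{iP}\leq q^t_{iP}\leq b$. Hence at most $l-1$ of the amounts exceed $b$, and the $l$-th largest does not. This proves (P3).

\emph{Step 3: comparison of profits.} Put $Q_P(s)=\sum_iq_{iP}(s)$ and
\[
Z(s)=\sum_{i\in N}r_i(q_{iM}(s))-\sum_{P\in\Pools}\Big(F_P^{\tau_P(s)}+\lambda_P^{\tau_P(s)}Q_P(s)\Big).
\]
Since $\tau_P$ is injective and $F^t_P\geq0$, we have $\sum_sF_P^{\tau_P(s)}\leq\sum_tF^t_P$. With (\ref{eq:value}), (P1) and (P2), this gives
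\begin{equation}\label{eq:sum}
\sum_{t\in T}v(R_t,S_t)\leq\sum_{s=1}^kZ(s).
\end{equation}
If (N1) holds, (S2) gives $Q_P(s)\geq Q_P^{\tau_P(s)}$. So in both cases of Step 1 we may apply (\ref{eq:line}) with $t=\tau_P(s)$ and $x=Q_P(s)$. We obtain
\begin{equation}\label{eq:round}
Z(s)\leq\sum_{i\in N}r_i(q_{iM}(s))-\sum_{P\in\Pools}D_P^{\tau_P(s)}(Q_P(s))\leq v(N,M).
\end{equation}
The last inequality holds because $D^t_P\geq C_P$ and each $q_{iP}(s)$ can be split among the suppliers in $P$ within the contracts. This proves (\ref{eq:cover}).

\emph{Step 4: the case of equality.} Suppose that (\ref{eq:cover}) is an equality and fewer than $k$ indices are marked. Then (\ref{eq:sum}), (\ref{eq:round}) and all instances of (P2) are equalities. Let $P$ be the pool of $j$. As $\tau_P$ is injective, $\tau_P(s)$ is unmarked for some $s$. By (P3), the order of this round can be placed without using $j$. Its profit for $(N,M\setminus\{j\})$ is the middle expression in (\ref{eq:round}); note that $Q_P(s)=0$ if $P=\{j\}$. Therefore $v(N,M)\leq v(N,M\setminus\{j\})$, that is, $\Delta_j=0$.
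\end{proof}

\section{A stable allocation that pays the contributing suppliers}

By Lemma \ref{lem:mono}, a supplier with $\Delta_j=0$ receives nothing in the core. We now show that in a regular situation all other suppliers can be paid at the same time.

\begin{theorem}\label{th:core}
The game of a regular situation is balanced. Moreover:
\begin{description}
\item[(i)] Some core allocation gives the whole profit to the retailers.
\item[(ii)] The nucleolus $\nu$ is in the core, and for each supplier $j$ we have $\nu_j>0$ if and only if $\Delta_j>0$.
\end{description}
\end{theorem}

\begin{proof}
Fix $j\in M$. For $y\geq0$ and $\emptyset\neq R\subseteq N$ put
\[
u_y(R)=\max\{v(R,M)-y,\ v(R,M\setminus\{j\})\}.
\]
We claim that
\begin{equation}\label{eq:y}
\max_{\delta\in\mathcal{B}}\sum_R\delta_Ru_y(R)\leq v(N,M)-y
\end{equation}
for $y=0$, and also for all small $y>0$ if $\Delta_j>0$.

For each vertex $\delta$ of $\mathcal{B}$ fix a common denominator $k$, and list each $R$ exactly $k\delta_R$ times. Every way of marking this list gives a $k$-cover. Then $\sum_R\delta_Ru_y(R)$ is the maximum, over the markings, of
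\[
\frac1k\sum_{t}v(R_t,S_t)-\frac{\mu}{k}\,y,
\]
where $\mu$ is the number of marked indices. By (\ref{eq:cover}), this is at most $v(N,M)-y$ if $y=0$ or $\mu\geq k$. If $\mu<k$ and $\Delta_j>0$, then (\ref{eq:cover}) is strict, so the same bound holds for small $y>0$. There are finitely many vertices and markings, and the claim follows.

When (\ref{eq:y}) holds, (\ref{eq:dual}) yields $x\in\mathbb{R}^N$ with $x(R)\geq u_y(R)$ for all $R\neq\emptyset$ and $x(N)\leq v(N,M)-y$. The constraint for $R=N$ makes the last inequality an equality. Give $x$ to the retailers, $y$ to supplier $j$ and zero to the other suppliers. A coalition $(R,S)$ with $R\neq\emptyset$ receives at least $v(R,M)$ if $j\in S$, and at least $v(R,M\setminus\{j\})$ otherwise. By Lemma \ref{lem:mono} it receives at least $v(R,S)$. Coalitions without retailers have value zero. So this is a core allocation, and $y=0$ gives balancedness and (i).

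It follows that $\nu$ is in the core, and $\nu_j=0$ if $\Delta_j=0$. If $\Delta_j>0$, we have found a core allocation $z$ with $z_j>0$. Suppose that $\nu_j=0$. All excesses at the core allocation $(\nu+z)/2$ are nonpositive. A coalition with zero excess there also has zero excess at $\nu$, while $\{j\}$ has zero excess at $\nu$ only. So $(\nu+z)/2$ is lexicographically better than $\nu$, a contradiction.
\end{proof}

Theorem \ref{th:core} applies to every MRS-game, so it can be compared with the two rules of Guardiola et al.\ (2023). Given an optimal order $q$ of the grand coalition, their \emph{altruistic allocation} pays $x^a_i=r_i(q_{iM})-c_M(q_{N,M})q_{iM}$ to retailer $i$ and zero to the suppliers. Their SC-allocation takes
\[
\beta=\min_{\emptyset\neq R\subseteq N,\ j\in M}\frac{x^a(R)-v(R,M\setminus\{j\})}{|R|}
\]
from each retailer and divides $n\beta$ among the suppliers in proportion to the orders. The choice $R=N$ shows that $n\beta\leq\min_j\Delta_j$. So if one supplier is dispensable, this rule gives no supplier a positive amount. In addition, neither rule is always stable.

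\begin{example}\label{ex:altruistic}\rm
Take one supplier, with $c(x)=12/(1+x)$ and $w=c+1$, and two retailers, each with a contract of size $1$. On $[0,1]$ let $p_1(x)=14$ and $p_2(x)=\min\{14,2+1/x\}$, with $p_2(0)=14$. For $x\geq1$ let $p_i(x)=(2-x)p_i(1)$.

The marginal cost never exceeds $12$, so retailer 1 orders one unit in the grand coalition. An order $x$ of retailer 2 then adds $r_2(x)-6x/(2+x)$ to the profit. This is $0$ at $x=0$ and $1$ at $x=1$. For $0<x<1$ it is at most $1+2x-6x/(2+x)<1$. The unique optimal order is therefore $(1,1)$, with unit cost $4$, and
\[
x^a_1=10,\qquad x^a_2=-1.
\]
Hence $\beta\leq-1$, and the SC-allocation pays the supplier at most $-2$. Neither allocation is in the core. This contradicts Lemma 4.4 and Proposition 5.2 in the arXiv version of Guardiola et al.\ (2023). The proof of that lemma assumes that a jointly optimal order maximizes the profit of each retailer given the orders of the others. Here retailer 2 buys at a loss in order to lower the cost of retailer 1.
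\end{example}

\section{Networks on which the core can be empty}

We now show that the conditions of Table \ref{tab} cannot be weakened. Case 1 below is the familiar odd cycle example from facility location. The other four cases use contract sizes and the shapes of the costs and revenues.

\begin{proposition}\label{prop:empty}
Fix $N$, $M$, $E$, $\Pools$ and a row of Table \ref{tab}. If $H(E,\Pools)$ violates the condition of that row, some situation in its class, with contracts $E$ and pools $\Pools$, has an empty core.
\end{proposition}

\begin{proof}
We use the total cost functions
\[
f(x)=\min\{x,1\},\qquad g(x)=\max\{\min\{2x,2\},x\}.
\]
Both have slopes in $[0,2]$ and nonincreasing unit cost, which we extend continuously to $x=0$. The function $f$ is concave, and $g(1)=g(2)=2$, $g(3)=3$. We say that a retailer has \emph{demand $d$} if its revenue is the concave function $3\min\{x,2d-x\}$.

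Each case below selects a subgraph of the network. It gives each edge $iP$ of the subgraph a capacity $b_{iP}$, each of its pools a function $K_P\in\{f,g\}$ and each of its retailers a revenue. Unless stated otherwise, the capacities in the subgraph are $1$, every pool has $K_P=f$ and every retailer has demand $1$. For $0\leq\varepsilon<1/2$ and $j\in P$ put
\[
c_j(x)=\frac{K_P(x)}{x}+\frac{\varepsilon}{1+x},\qquad w_j=c_j+\varepsilon.
\]
Give every contract in $E$ the size $\varepsilon$. For each edge $iP$ of the subgraph, add $b_{iP}$ to one contract $(i,j)$ with $j\in P$.

For $\varepsilon>0$ this is a situation with contracts exactly $E$. It has concave costs if $g$ is not used. Let $v_\varepsilon$ be given by (\ref{eq:game}), also for $\varepsilon=0$. As $\varepsilon\downarrow0$, the compact feasible sets decrease to those for $\varepsilon=0$ and the objectives converge uniformly on them. Hence $v_\varepsilon\to v_0$. It suffices to find coalitions $(R_t,S_t)$, with each player in at most two of them, such that
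\begin{equation}\label{eq:block}
\sum_tv_0(R_t,S_t)>2v_0(N,M).
\end{equation}
This inequality persists for small $\varepsilon>0$, and it rules out a core allocation because core allocations are nonnegative.

Let $\varepsilon=0$. Retailers outside the subgraph cannot order. A retailer of demand $d$ in the subgraph always has total capacity at least $d$. It orders exactly $d$ in an optimum of the grand coalition, since its revenue has slopes $\pm3$. We shall list groups of retailers with their orders, and add to each group the suppliers of the pools it uses. Every retailer of the subgraph will be in exactly two groups, a retailer with a demand will order that demand, and every pool will be used at most twice. The revenues of the retailers with a demand then cancel in (\ref{eq:block}). So we must show that the groups together spend less than twice the minimum cost $\gamma$ of the grand coalition.

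The subgraph always contains a cycle $P_1,1,P_2,2,\dots,P_h,h,P_1$. By \emph{pair $l$} we mean the two retailers next to $P_l$ on the cycle, each buying one unit at $P_l$. It spends $1$ when $K_{P_l}=f$. We use repeatedly that serving $a$ retailers of the cycle takes at least $\lceil a/2\rceil$ pools of the cycle.

\emph{Case 1: $h\geq3$ is odd.} The subgraph is the cycle. The total cost is concave on a polytope with integral vertices, so it has an integral minimizer. There it equals the number of pools used, so $2\gamma\geq h+1$. The pairs $1,\dots,h$ spend $h$.

\emph{Case 2: $h\geq4$ is even and retailer $h$ has a neighbour $P_0$ outside the cycle.} Add the edge $hP_0$ with capacity $2$, and give retailer $h$ demand $2$. Again there is an integral minimizer. If it uses $P_0$, the retailers $1,\dots,h-1$ need $h/2$ further pools. If not, it uses $P_1$ and $P_h$, and the retailers $2,\dots,h-2$ need $h/2-1$ further pools. So $2\gamma\geq h+2$. The group $\{h-1,h,1\}$ spends $2$ at $P_h$ and $P_1$, the group $\{h\}$ spends $1$ at $P_0$, and the pairs $2,\dots,h-1$ spend $h-2$. The total is $h+1$.

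\emph{Case 3: $h\geq4$ is even, with one nonconcave revenue.} The subgraph is the cycle. Let $r_h(x)=\max\{\min\{3x,1\},x\}$ on $[0,2]$, and let $p_h(x)=3-x$ for $x\geq2$. Then $p_h$ is continuous and nonincreasing, with $p_h(0)=3$. In this case we measure all costs, including $\gamma$, net of the revenue of retailer $h$. Its order $x$ lies in $[0,2]$, and $r_h(x)\leq\max\{1,x\}$. The production cost minus $\max\{1,x\}$ is concave, so it has an integral minimizer. If $x=2$ there, at least $h/2+1$ pools are used, as in Case 2. If $x\leq1$, at least $h/2$ are used. So $2\gamma\geq h-2$. The group $\{h-1,h,1\}$, buying two units at each of $P_h$ and $P_1$, has net cost $0$. The group $\{h\}$, buying $1/3$ at $P_1$, has net cost $-2/3$. With the pairs $2,\dots,h-1$, the total is $h-8/3$.

\emph{Case 4: $h\geq4$ is even, with one nonconcave cost.} The subgraph is the cycle. Let $K_{P_1}=g$, and give retailer 1 demand $2$ and capacity $2$ at $P_1$. The retailers $1$ and $h$ buy $1+a$ and $a'$ at $P_1$, with $a,a'\in[0,1]$, at cost $\max\{2,1+a+a'\}$. The hyperplane $a+a'=1$ cuts the feasible set into two polytopes with integral vertices, and the total cost is concave on each. So there is an integral minimizer. If $a=a'=1$, it costs at least $3+(h-2)/2$. Otherwise at least $h-1$ retailers buy from pools other than $P_1$, and it costs at least $2+h/2$. So $2\gamma\geq h+4$. The group $\{1\}$ spends $2$ at $P_1$. The group $\{h,1,2\}$ spends $3$, buying two units at each of $P_1$ and $P_2$. With the pairs $3,\dots,h$, the total is $h+3$.

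\emph{Case 5: $h=2$ and $P_1$ has a third neighbour, retailer $3$.} Add the edge $3P_1$ and let $K_{P_1}=g$. If the grand coalition buys $a\in[0,2]$ at $P_2$, it spends $g(3-a)+f(a)=3$. So $2\gamma=6$. The groups $\{1,3\}$ and $\{2,3\}$ spend $2$ each at $P_1$, and $\{1,2\}$ spends $1$ at $P_2$. The total is $5$.

It remains to match the cases with the rows.
\begin{itemize}
\item If (N1) fails, there is a long cycle, or a cycle of length four with a pool that has a third neighbour. Then Case 1, 4 or 5 applies, and the revenues are concave.
\item If (N2) fails, Case 1 or 3 applies, and the costs are concave.
\item If (N3) fails and Case 1 does not apply, some long cycle with $h$ even has a retailer with a third neighbour. This neighbour is outside the cycle. Otherwise the chord would produce two cycles whose numbers of retailers are at least two and sum to $h+1$, and Case 1 would apply to one of them. So Case 2 applies. In Cases 1 and 2 both costs and revenues are concave.
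\end{itemize}
This covers all four rows.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Fix $N$, $M$, $E$, $\Pools$ and a row of Table \ref{tab}. Consider all situations in the class of that row with contracts $E$ and pools $\Pools$. The following statements are equivalent.
\begin{description}
\item[(i)] The network $H(E,\Pools)$ satisfies the condition of the row.
\item[(ii)] The game of every such situation is balanced.
\item[(iii)] In every such situation the nucleolus is in the core, and it pays a positive amount to exactly those suppliers $j$ with $\Delta_j>0$.
\end{description}
\end{theorem}

\begin{proof}
Under (i) all these situations are regular, so Theorem \ref{th:core} gives (iii). Clearly (iii) implies (ii), and (ii) implies (i) by Proposition \ref{prop:empty}.
\end{proof}

\section{Subgames of MRS-games}

We return to the original model, $\Pools=\{M\}$. Several pools appear in it as soon as some suppliers stay out of the agreement, since each of them then sells at its own wholesale price. For $S\subseteq M$, let $\Pools_S$ consist of $S$, if it is nonempty, and the singletons of $M\setminus S$.

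\begin{theorem}\label{th:total}
Fix $N$, $M$, $E$ and a row of Table \ref{tab}. All MRS-games of its class with contracts $E$ are totally balanced if and only if $H(E,\Pools_S)$ satisfies the condition of the row for every $S\subseteq M$.

In particular, let $E=N\times M$. All MRS-games are totally balanced if and only if $n\leq2$ or $m=1$. All MRS-games with concave costs are totally balanced if and only if $n\leq2$ or $m\leq2$. Neither threshold changes if the revenues are required to be concave.
\end{theorem}

\begin{proof}
Assume that the conditions hold, and consider the subgame on $R\cup S$. It is identically zero if $R=\emptyset$. Otherwise form an auxiliary situation with retailers $R$, suppliers $M$ and pools $\Pools_S$. For $j\notin S$ replace $(c_j,w_j)$ by $(w_j,w_j+\eta)$, where $\eta>0$ is so small that $p_i(0)>w_j(0)+\eta$ for all $i$ and $j$. This situation is in the same class and its network is a subgraph of $H(E,\Pools_S)$, so it is regular. Its game $v'$ satisfies $v'(R',M)=v(R',S)$ for all $R'\subseteq R$. By Theorem \ref{th:core}(i) there is $x\in\mathbb{R}^R$ with $x(R)=v(R,S)$ and $x(R')\geq v(R',S)$ for all $R'\subseteq R$. Extend $x$ by zero on $S$. By Lemma \ref{lem:mono}(i), the result is in the core of the subgame.

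Conversely, suppose that $H(E,\Pools_S)$ violates the condition. Take the data constructed for $(E,\Pools_S)$ in Proposition \ref{prop:empty}, and consider their MRS-game. At $\varepsilon=0$ we have $w_j=c_j$, so the value of $(N,S)$ in this game is the value of the grand coalition in that proof. Each group listed there can place its order at the stated cost if it is joined by $S$ when it uses the pool $S$, and by no supplier otherwise. So the analogue of (\ref{eq:block}) holds in the subgame on $N\cup S$, whose core is empty for small $\varepsilon>0$.

If $E=N\times M$, the networks are the complete bipartite graphs $K_{n,l}$ with $1\leq l\leq m$. Such a graph satisfies (N1) if and only if $n\leq2$ or $l=1$. It satisfies each of (N2) and (N3) if and only if $n\leq2$ or $l\leq2$, since otherwise it has a cycle with three retailers.
\end{proof}

Our last example shows that the positive payments in Theorem \ref{th:core} cannot be bounded below by a fixed fraction of $\Delta_j$, even in MRS-games with three retailers and two suppliers.

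\begin{example}\label{ex:fraction}\rm
Let three retailers have demand $1$. Let $\overline{q}_{11}=\overline{q}_{22}=\overline{q}_{31}=\overline{q}_{32}=1$ and $\overline{q}_{12}=\overline{q}_{21}=0$. For $0<\varepsilon<1/2$ put
\[
c_1(x)=\frac{g(x)}{x}+\frac{\varepsilon}{1+x},\qquad c_2(x)=1+\frac{\varepsilon}{1+x},\qquad w_1=w_2=c_1+\varepsilon.
\]
As $\varepsilon\downarrow0$, we have $v(N,M)\to6$ and $v(N,\{1\})\to5$, so $\Delta_2\to1$. Each of $v(\{1,3\},\emptyset)$, $v(\{2,3\},\emptyset)$ and $v(\{1,2\},M)$ tends to $4$. Adding the constraints of these three coalitions, we see that every core allocation $z$ satisfies
\[
z(M)\leq2v(N,M)-v(\{1,3\},\emptyset)-v(\{2,3\},\emptyset)-v(\{1,2\},M).
\]
The right side tends to zero.
\end{example}

\section{Concluding remarks}

We have determined how far the balancedness of MRS-games extends when suppliers cannot all merge their production. For each of the four classes in Table \ref{tab}, the answer is a condition on the cycles of the contract network. The same condition guarantees that the nucleolus pays every supplier with a positive marginal contribution. Applied to the networks $H(E,\Pools_S)$, it also decides whether the contracts guarantee total balancedness in the original model. These are statements about all the data on a given network, and a particular game on an excluded network may still be balanced.

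Two questions remain open. The nucleolus is defined through all coalitions, and we give no polynomial algorithm for it, so a closed-form rule with the properties in Theorem \ref{th:core}(ii) would be useful. In view of Example \ref{ex:fraction}, it would also be of interest to find assumptions on the wholesale margins $w_j-c_j$ that secure each supplier a fixed share of its marginal contribution.

\end{document}
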